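\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Hn}{\mathcal{H}^{n-1}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\relu}{ReLU}

\title{An Almost-Everywhere Invariance Condition for Verifying and Falsifying Piecewise Analytic Neural Barrier Certificates}
\author{Claude}
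\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A barrier certificate proves that a continuous-time system is safe by exhibiting a positively invariant set. Ren, Xue, Wu and Xue showed that, for a locally Lipschitz field and a ReLU network satisfying a regularity assumption, invariance is decided on the facets of the boundary. This paper extends that principle beyond piecewise linear certificates. For a locally Lipschitz field, a regular closed set of locally finite perimeter is positively invariant if and only if the inner normal component of the field is nonnegative almost everywhere on the reduced boundary. The condition remains sufficient for all Osgood fields, and for $\alpha$-H\"older fields with forward unique solutions if the cusps of the set have order at most $\beta<1/(1-\alpha)$. Both thresholds are sharp, the first among concave moduli. In all these cases we obtain an explicit necessary and sufficient condition for networks of ReLU and real-analytic gates whose superlevel set is regular closed, even if gradients vanish. A second, geometric criterion needs no regularity of the superlevel set when solutions are unique in both time directions. As an application, for polynomial systems, Lie derivatives of order at most $d$ decide the invariance of a regular closed set described by non-strict polynomial inequalities of degree at most $d$.
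\end{abstract}

\section{Introduction}

A continuous-time system is safe when no trajectory leads from an initial state to an unsafe one. Barrier certificates \cite{prajna,ames} establish this without solving the differential equation. One looks for a function $h$ whose $0$-superlevel set $\cC$ contains the initial states, avoids the unsafe states and is positively invariant. Such functions are now often learned as neural networks \cite{dawson}. Training offers no guarantee, so a learned certificate must be checked, and invariance is the difficult part of the check.

If $h$ is continuously differentiable and $0$ is a regular value, Nagumo's theorem \cite{nagumo} reduces invariance to the inequality $\nabla h\cdot f\ge0$ on $\partial\cC$, where $f$ is the vector field. At kinks this inequality is undefined, and at critical points it can be unsound \cite{taly}. First-order characterizations therefore usually impose a constraint qualification at every boundary point; see \cite{alaoui} for a recent instance. For ReLU networks, Zhang et al.\ \cite{zhang23,zhang24} obtained exact conditions by examining the intersections of activation regions one by one. Ren, Xue, Wu and Xue \cite{ren} then proved that, for autonomous systems, one inequality on each facet of $\partial\cC$ is necessary and sufficient. Their theorem assumes that $h$ is piecewise linear, that $\cC$ is regular closed with boundary $\{h=0\}$, and that $f$ is locally Lipschitz.

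For curved boundaries with singularities, exact criteria are known for semialgebraic sets and polynomial fields \cite{lzz,ghorbal}, and for a class of analytic data \cite{platzer}. They use higher Lie derivatives, so they do not cover a field that is only Lipschitz, such as a closed loop with a ReLU controller. In the polynomial case one differentiates until a chain of ideals stabilizes. The general bound for this chain is doubly exponential in the dimension \cite{novikov}, and multiplicity estimates bound the required order by a single exponential \cite{gabrielov}.

We show that the facet principle of \cite{ren} does not depend on piecewise linearity. Its original proof does: it writes the Clarke tangent cone at a corner as the intersection of the half-spaces of the adjacent facets. Related formulas hold for directionally Lipschitzian stratifiable functions \cite{dil}, but the formula is false at a cusp. For $h=-x_1^3-x_2^2$, the unit normals tend to $(0,\pm1)$ at the origin. The direction $(1,0)$ satisfies both limiting inequalities and still leaves $\cC$. A proof must therefore use the regularity of $f$, and we determine how much is needed.

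Our argument compares the volume and the perimeter of small caps of the set. Their ratio obeys the differential inequality that governs the distance between two trajectories in Osgood's uniqueness theorem. The use of volume to study flows is not new. It underlies density functions \cite{rantzer} and transport theory \cite{diperna}, which offer another route to sufficiency for Lipschitz fields. That route needs control of $\dv f$, which we do not assume. For continuity and transport equations with Osgood fields, see \cite{ambrosio,fjordholm}.

The contributions are the following. Solutions are always assumed to be unique in forward time.
\begin{itemize}
\item For regular closed sets of locally finite perimeter, an inequality at almost every point of the reduced boundary characterizes invariance under locally Lipschitz fields. It is sufficient for Osgood fields, and for rougher fields under a thickness condition on the set (Theorem~\ref{thm:main}). The theorem of \cite{ren} is a special case. Sufficiency fails for every concave non-Osgood modulus, and at the critical H\"older exponent (Theorem~\ref{thm:sharp}).
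\item For networks of ReLU and analytic gates, we turn this into an explicit condition that uses no derivative of $f$. For Osgood fields it is necessary and sufficient when $\cC$ is regular closed (Theorem~\ref{thm:net}). For arbitrary $\cC$, and solutions that are also unique in backward time, tangency on the strata of local codimension at most one is necessary and sufficient (Theorem~\ref{thm:strata}).
\item Given a bound on vanishing orders and a correspondingly smooth field, the test becomes one satisfiability query (Theorem~\ref{thm:query}). For polynomial fields and regular closed sets described by non-strict inequalities of degree at most $d$, the required order of Lie derivatives is $d$, whatever the dimension and the degree of the field (Corollary~\ref{cor:lie}). This order is optimal.
\end{itemize}
All proofs are in the appendix.

\section{Preliminaries}

\subsection{Notation}

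We write $B(x,\rho)$ for the closed Euclidean ball, $\vol$ for Lebesgue measure on $\R^n$, and $\Hn$ for $(n-1)$-dimensional Hausdorff measure. A set is \emph{regular closed} if it is the closure of its interior. A vector is \emph{lexicographically nonnegative}, written $\succeq0$, if it is zero or its first nonzero entry is positive.

For a real-analytic $g\not\equiv0$ on $\R^n$, the \emph{order} $k=\ord_xg$ is the least degree that occurs in the Taylor series of $g$ at $x$. The \emph{initial form} $\ini_xg(v)=D^kg(x)[v,\dots,v]/k!$ is the term of that degree. Thus
\begin{equation}\label{eq:initial}
g(x+tv')=t^k\bigl(\ini_xg(v)+o(1)\bigr)\qquad\text{as }t\to0^+,\ v'\to v.
\end{equation}
The initial form equals $g(x)$ for $k=0$ and $\nabla g(x)\cdot v$ for $k=1$. For $g\equiv0$ we put $\ini_xg=0$.

\subsection{Piecewise Analytic Neural Network}

A \emph{network} is a finite feedforward circuit with input $x\in\R^n$ and output $h(x)\in\R$, in which each gate is either $\relu(z)=\max\{0,z\}$ or a real-analytic function $\R^k\to\R$. Analytic gates include affine maps, products, $\tanh$, sigmoid, softplus, GELU and the coordinates of softmax. Together with ReLU gates they also give leaky ReLU, powers of ReLU, ELU and max-pooling.

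Suppose there are $M$ ReLU gates. An \emph{activation indicator} is a vector $\sigma\in\{0,1\}^M$. Replace the $j$-th ReLU gate by multiplication by $\sigma_j$, for every $j$. The output then becomes an analytic function $h^\sigma$, and the input of the $j$-th such gate becomes an analytic function $a_j^\sigma$. Put
\[
g_j^\sigma=(2\sigma_j-1)a_j^\sigma,\qquad
\cX(\sigma)=\{x: g_j^\sigma(x)\ge0\text{ for }j=1,\dots,M\}.
\]
Induction over the gates shows that the regions $\cX(\sigma)$ cover $\R^n$ and that $h=h^\sigma$ on $\cX(\sigma)$.

\subsection{Positive Invariance and Barrier Certificate}

Throughout, we consider
\begin{equation}\label{eq:system}
\dot x=f(x),
\end{equation}
where $f:\R^n\to\R^n$ is continuous and solutions are unique in forward time. The solution from $x$ is denoted by $\phi_t(x)$. A set is \emph{positively invariant} if every solution that starts in it stays in it for as long as the solution exists.

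\begin{definition}[Barrier certificate]
Let $\cS_I$ be an open initial set and $\cS_U$ an unsafe set. A continuous function $h$ is a barrier certificate if $\cC=\{h\ge0\}$ contains $\cS_I$, is disjoint from $\cS_U$ and is positively invariant.
\end{definition}

A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The field $f$ \emph{has modulus} $\omega$ if on each compact set $\|f(x)-f(y)\|\le L\,\omega(\|x-y\|)$ for some constant $L$. Every continuous field has a modulus. For $r>0$ let
\[
\Omega(r)=\int_0^r\frac{dt}{\omega(t)}\in(0,\infty].
\]
We call $\omega$, and any field with this modulus, \emph{Osgood} if $\Omega\equiv\infty$. Locally Lipschitz and log-Lipschitz fields are Osgood. Osgood fields have unique solutions in both time directions.

\section{Boundary Normals and Invariance Conditions}

We first recall the classical criteria. Let $\cS$ be closed and $x\in\cS$. The \emph{Bouligand tangent cone} $T_\cS(x)$ consists of all $v$ for which there are $t_k\to0^+$ and $v_k\to v$ with $x+t_kv_k\in\cS$. A vector $p$ is a \emph{proximal normal} at $x$ if there is $K$ such that $p\cdot(y-x)\le K\|y-x\|^2$ for all $y\in\cS$.

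\begin{theorem}[{Nagumo \cite{nagumo}, Bony \cite{bony}; see \cite[Chapter 4, Theorem 2.10]{clarke}}]\label{thm:nagumo}
For a closed set $\cS$ and the system \eqref{eq:system}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cS$ is positively invariant;
\item[(b)] $f(x)\in T_\cS(x)$ for all $x\in\cS$;
\item[(c)] $p\cdot f(x)\le0$ for all $x\in\cS$ and all proximal normals $p$ at $x$.
\end{enumerate}
If (b) holds on $\cS\cap O$ for an open set $O$, then a solution that starts in $\cS\cap O$ stays in $\cS$ for as long as it stays in $O$.
\end{theorem}

The version in \cite{clarke} assumes linear growth and provides one solution that stays in $\cS$. The form above follows by multiplying $f$ by a nonnegative cutoff function and using forward uniqueness.

The result that we extend reads as follows.

\begin{theorem}[{Ren, Xue, Wu and Xue \cite[Theorems 2 and 3]{ren}}]\label{thm:ren}
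Let $h$ be continuous and equal to $w_i\cdot x+b_i$ on $\cX_i$, where the $\cX_i$ are finitely many $n$-dimensional polyhedra with disjoint interiors that cover $\R^n$. Assume that $\cC$ is nonempty and regular closed, with $\partial\cC=\{h=0\}$, and that $f$ is locally Lipschitz. Call $\cX_i$ valid if $\cX_i\cap\partial\cC$ has dimension $n-1$. Then $\cC$ is positively invariant if and only if $w_i\cdot f\ge0$ on $\cX_i\cap\partial\cC$ for every valid $\cX_i$.
\end{theorem}

\subsection{The Almost-Everywhere Condition}

Let $\cD$ be a regular closed set of locally finite perimeter. The latter property holds, for example, if $\partial\cD$ has locally finite $\Hn$-measure. The role of the facets is taken by the \emph{reduced boundary} $\partial^*\cD\subset\partial\cD$, on which $\cD$ has a measure-theoretic \emph{inner} unit normal $\nu$. We denote by $\mu$ the restriction of $\Hn$ to $\partial^*\cD$. Appendix~\ref{app:background} lists the facts about these objects that we use.

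\begin{definition}[Valid point]
A point $x\in\partial^*\cD$ is \emph{valid} if $\nu(x)\cdot v\ge0$ for all $v\in T_\cD(x)$.
\end{definition}

\begin{definition}[Thickness]
For $x\in\partial\cD$, $\lambda\ge1$ and $\rho>0$, let
\[
\theta_\lambda(x,\rho)=\frac{\vol(\cD\cap B(x,\rho))}{\mu(B(x,\lambda\rho))}.
\]
The set $\cD$ is \emph{$\omega$-thick} if $\limsup_{\rho\to0^+}\Omega(\theta_\lambda(x,\rho))/\rho=\infty$ for all such $x$ and $\lambda$. It has \emph{cusp order at most $\beta$} if $\limsup_{\rho\to0^+}\theta_\lambda(x,\rho)/\rho^\beta>0$ for all such $x$ and $\lambda$.
\end{definition}

The ratio $\theta_\lambda$ is positive and finite, because $\cD$ and its complement both have positive volume in every ball around $x$. A regular closed finite union of polyhedra is a cone near each of its points, so it has cusp order at most $1$. For $\beta\ge1$, the planar set $\{x_1\le0,\ |x_2|\le|x_1|^\beta\}$ has cusp order at most $\beta$.

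The condition we study is
\begin{equation}\label{eq:ae}
\nu(x)\cdot f(x)\ge0\qquad\text{for $\mu$-almost every }x.
\end{equation}
The key estimate says that, under this condition, criterion (c) can fail only where $\cD$ is very thin.

\begin{proposition}\label{prop:cap}
Let $\cD$ be regular closed and of locally finite perimeter, let $f$ have modulus $\omega$, and assume \eqref{eq:ae}. Suppose that $p\cdot f(x)>0$ for a proximal normal $p$ to $\cD$ at $x$. Then there are $K<\infty$ and $\lambda\ge1$ such that
\[
\Omega(\theta_\lambda(x,\rho))\le K\rho\qquad\text{for all small }\rho>0.
\]
\end{proposition}

Together with Theorem~\ref{thm:nagumo}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $\cD$ be regular closed and of locally finite perimeter, and let $f$ have modulus $\omega$.
\begin{enumerate}
\item If $\cD$ is $\omega$-thick, then \eqref{eq:ae} implies that $\cD$ is positively invariant. Thickness holds in each of the following cases:
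\begin{enumerate}
\item[(i)] $\omega$ is Osgood, for instance $\omega(t)=t$;
\item[(ii)] $\omega(t)=t^\alpha$ with $0<\alpha<1$, and $\cD$ has cusp order at most $\beta<1/(1-\alpha)$;
\item[(iii)] $\omega$ is arbitrary, and $\cD$ has cusp order at most $1$.
\end{enumerate}
\item If $f$ is locally Lipschitz, or if $\mu$-almost every point is valid, then positive invariance of $\cD$ implies \eqref{eq:ae}.
\end{enumerate}
In particular, for locally Lipschitz $f$, the set $\cD$ is positively invariant if and only if \eqref{eq:ae} holds.
\end{theorem}

\begin{remark}
In the setting of Theorem~\ref{thm:ren}, condition \eqref{eq:ae} is equivalent to the facet condition, so that theorem is a special case (Appendix~\ref{app:ren}). In general, the ignored part of the boundary may contain cusps, and it need not be closed.
\end{remark}

The restrictions in cases (i) and (ii) cannot be relaxed.

\begin{theorem}\label{thm:sharp}
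Let $\omega$ be a concave modulus that is not Osgood. There are a planar field $f$ with modulus $\omega$ and forward unique solutions, and a regular closed set $\cD$ of locally finite perimeter, with these properties: $\partial\cD\setminus\{0\}$ consists of two $C^1$ curves, $f$ is tangent to both, and $\cD$ is not positively invariant. For $\omega(t)=t^\alpha$ with $0<\alpha<1$, the set $\cD$ has cusp order at most $1/(1-\alpha)$.
\end{theorem}

Theorem~\ref{thm:main} also justifies the usual gradient test for a general Lipschitz function, at almost every level.

\begin{corollary}\label{cor:gradient}
Let $h$ be continuous and let $\cC=\{h\ge0\}$ be regular closed and of locally finite perimeter. Assume that $h$ is differentiable with nonzero gradient at $\Hn$-almost every point of $\partial\cC$. Then, for every Osgood field $f$, the set $\cC$ is positively invariant if and only if $\nabla h\cdot f\ge0$ at $\Hn$-almost every point of $\partial\cC$. If $h$ is any locally Lipschitz function, then $h-b$ satisfies these assumptions for almost every $b\in\R$.
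\end{corollary}

\subsection{The Condition for Networks}

For networks we can treat every level, including those on which the gradient vanishes identically. We also need not locate the reduced boundary.

\begin{definition}[Exit point]
The field $f$ \emph{enters} $\cX(\sigma)$ at $x$ if $\ini_xg_j^\sigma(f(x))>0$ for every $j$ with $g_j^\sigma\not\equiv0$. A point $x$ with $h(x)=0$ is an \emph{exit point} if, for some $\sigma$, the field enters $\cX(\sigma)$ at $x$ and $\ini_xh^\sigma(f(x))<0$.
\end{definition}

\begin{proposition}\label{prop:net}
Let $h$ be a network and $\cD=\overline{\Int\cC}$. Then $\cD$ is regular closed and of locally finite perimeter, and $\mu$-almost every point is valid. Moreover, $\mu$-almost every $x$ with $\nu(x)\cdot f(x)<0$ is an exit point.
\end{proposition}

\begin{theorem}\label{thm:net}
Let $h$ be a network and $\cD=\overline{\Int\cC}$. Assume that $f$ is Osgood or, more generally, that $\cD$ is $\omega$-thick for a modulus $\omega$ of $f$.
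\begin{enumerate}
\item If there is an exit point, then $\cC$ is not positively invariant.
\item If the set of exit points is $\Hn$-null, then $\cD$ is positively invariant.
\end{enumerate}
In particular, a regular closed $\cC$ is positively invariant if and only if, for every activation indicator $\sigma$,
\begin{equation}\label{eq:net}
\ini_xh^\sigma(f(x))\ge0\quad\text{whenever $h(x)=0$ and $f$ enters $\cX(\sigma)$ at $x$}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:safety}
A safety proof need not check that $\cC$ is regular closed. Suppose that $\cS_I\subset\cC$ and $\cS_U\cap\cC=\emptyset$. Since $\cS_I$ is open, $\cS_I\subset\cD\subset\cC$. Under the assumption of Theorem~\ref{thm:net} on $f$, either \eqref{eq:net} holds and the system is safe, or it fails and $h$ is not a barrier certificate.
\end{remark}

\subsection{Superlevel Sets That Are Not Regular Closed}

It remains to characterize the invariance of $\cC$ itself when it has lower-dimensional parts. A \emph{stratification} of $\cC$ is a locally finite partition into embedded $C^1$ submanifolds, called strata, such that a stratum that meets the closure of another one has smaller dimension than the latter. The superlevel set of a network is semianalytic, so it has a stratification \cite[Section 2]{bierstone}. Let $\cM_x$ be the stratum through $x$, and let $\dim_x\cC$ be the largest dimension of a stratum whose closure contains $x$.

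\begin{theorem}\label{thm:strata}
Let $\cC$ be a closed set with a stratification, for instance the $0$-superlevel set of any network. Assume that the solutions of \eqref{eq:system} are unique in both time directions. Then $\cC$ is positively invariant if and only if
\[
f(x)\in T_\cC(x)\qquad\text{for all $x\in\cC$ with }\dim\cM_x\ge\dim_x\cC-1.
\]
\end{theorem}

No condition on the modulus of $f$ is imposed here. The example of Theorem~\ref{thm:sharp} shows that backward uniqueness cannot be dropped.

\section{Verification Algorithm}

We now express the test as one satisfiability query. Let $h$ be a network and $d\ge1$, and let $f$ be locally Lipschitz and of class $C^{d-1}$. Solutions are then of class $C^d$, and there is a one-sided expansion
\begin{equation}\label{eq:taylor}
h(\phi_t(x))=h_0(x)+h_1(x)t+\dots+h_d(x)t^d+o(t^d),\qquad t\to0^+.
\end{equation}
Its coefficients come from Taylor propagation, a standard tool of algorithmic differentiation \cite{griewank}:
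\begin{enumerate}
\item Assign to the input $x_i$ the vector $(L_f^kx_i/k!)_{k=0}^d$, where $L_fg=\nabla g\cdot f$ is the Lie derivative.
\item At an analytic gate, compose Taylor polynomials and discard the terms of degree above $d$.
\item At a ReLU gate, keep the incoming vector if it is $\succeq0$, and replace it by zero otherwise.
\end{enumerate}
Step 3 is correct because ReLU is $1$-Lipschitz and a polynomial has the sign of its lowest term for small $t>0$. The query is
\begin{equation}\label{eq:query}
\exists x\ \bigvee_{k=1}^d\bigl(h_0(x)=\dots=h_{k-1}(x)=0\ \wedge\ h_k(x)<0\bigr).
\end{equation}
It can be written with $d+1$ real variables per input and per gate, and one case distinction per ReLU gate.

\begin{theorem}\label{thm:query}
In this setting, assume that every $h^\sigma\not\equiv0$ has order at most $d$ at $\Hn$-almost every point of $\partial\cC$. If \eqref{eq:query} is true, then $\cC$ is not positively invariant. If it is false, then $\overline{\Int\cC}$ is positively invariant.
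\end{theorem}

The order assumption holds if all $h^\sigma$ are polynomials of degree at most $d$. It holds for some $d$ whenever $\partial\cC$ is bounded, since the order is upper semicontinuous. The formula is built without enumerating regions, and $\partial\cC$ need not be connected, as it must be for the enumeration in \cite{ren}. For a piecewise linear network and $d=1$, the query is the negation of the Bouligand condition used in \cite{zhang23}. The new content is that a truncated expansion suffices for curved boundaries, although it can miss a trajectory that leaves through a singular point.

The initial and unsafe set conditions are two further queries, for a point of $\cS_I$ with $h<0$ and for a point of $\cS_U$ with $h\ge0$. If all three queries are false, the system is safe, as in Remark~\ref{rem:safety}. Otherwise $h$ is falsified. The queries are decidable for polynomial data with rational coefficients. We make no decidability claim for transcendental gates.

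Theorem~\ref{thm:query} also bounds the order of the Lie derivatives in the approach of \cite{lzz,ghorbal}.

\begin{corollary}\label{cor:lie}
Let $f$ be a polynomial field. Let $\cC=\bigcup_i\bigcap_j\{g_{ij}\ge0\}$ be regular closed, where the $g_{ij}$ are finitely many polynomials of degree at most $d$, with $d\ge1$. Then $\cC$ is positively invariant if and only if every $x\in\cC$ satisfies
\[
\bigvee_i\bigwedge_j\ \bigl(g_{ij}(x),L_fg_{ij}(x),\dots,L_f^dg_{ij}(x)\bigr)\succeq0 .
\]
\end{corollary}

\section{Examples}

\paragraph{A cusp.}
Let $h=-x_1^3-x_2^2$. The set $\cC$ is regular closed and has cusp order at most $3/2$. The gradient vanishes only at the origin, where the inequality $\nabla h\cdot f\ge0$ says nothing. By Theorem~\ref{thm:main}, this inequality on $\partial\cC$ still characterizes invariance whenever $f$ is $\alpha$-H\"older with $\alpha>1/3$. For $\alpha=1/3$ it does not. The field $f=(1,-\tfrac32\sgn(x_2)|x_2|^{1/3})$ gives $\nabla h\cdot f=-3x_1^2+3|x_2|^{4/3}=0$ on $\partial\cC$, while the solution $(t,0)$ leaves $\cC$.

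\paragraph{The order $d$ is optimal.}
Let $n=1$, $f=1$ and $\cC=\{-x^d\ge0\}\cup\{-x\ge0\}=(-\infty,0]$. This set is not invariant. The Lie derivatives of $-x^d$ of order below $d$ vanish at $0$, so the test of Corollary~\ref{cor:lie}, truncated at order $d-1$, accepts it.

\paragraph{Regular closedness is needed for the order bound.}
Let
\[
g=-x_n^2-\sum_{i<n}(x_{i+1}-x_i^2)^2,\qquad f_1=1,\qquad f_{i+1}=2x_if_i .
\]
Then $\deg g\le4$ and $\{g\ge0\}=\{0\}$. The solution from the origin is $x_i=t^{2^{i-1}}$, and along it $g=-t^{2^n}$. The first Lie derivative that detects the exit has order $2^n$. Theorem~\ref{thm:strata} detects it directly, since $f(0)\ne0$.

\section{Conclusion}

We extended the facet condition for ReLU barrier certificates to regular closed sets of locally finite perimeter, and found sharp limits on the regularity of the field for which it is sufficient. For piecewise analytic networks and Osgood fields, this gives an explicit exact test when the superlevel set is regular closed. For other superlevel sets the test still proves safety or falsifies the certificate, but our exact characterization of their invariance is stated in terms of tangent cones. The running time of solvers on the resulting queries has not been studied here.

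\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand\thesubsection{\Alph{subsection}}

\subsection{Background on Sets of Finite Perimeter}\label{app:background}

A measurable set has locally finite perimeter if the distributional gradient of its indicator function is a locally finite measure. We use the following published facts. In (P2)--(P4), $\cD$ is such a set and $\nu$ is its inner normal.
\begin{enumerate}
\item[(P1)] A closed set whose boundary has locally finite $\Hn$-measure has locally finite perimeter \cite[4.5.11]{federer}. The zero set of an analytic function $g\not\equiv0$ on $\R^n$ has locally finite $\Hn$-measure \cite[Section 3.4]{federer}.
\item[(P2)] The measure $\mu$ is locally finite, and $\int_\cD\dv X\,dy=-\int X\cdot\nu\,d\mu$ for every compactly supported $C^1$ field $X$ \cite[Chapter 15]{maggi}. By mollification, the same holds for compactly supported Lipschitz fields.
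\item[(P3)] For $x\in\partial^*\cD$, the indicator functions of $(\cD-x)/\rho$ converge in $L^1_{\mathrm{loc}}$, as $\rho\to0^+$, to that of $\{v:\nu(x)\cdot v\ge0\}$ \cite[Chapter 15]{maggi}.
\item[(P4)] If $u\in C^1(\R^n)$, then $\nabla u(x)\in\R\,\nu(x)$ for $\mu$-almost every $x$ with $u(x)=0$. This is the locality of approximate tangent planes \cite[Chapter 10]{maggi}: the rectifiable set $\partial^*\cD$, with tangent plane $\nu^\perp$, and the hypersurface $\{u=0,\ \nabla u\ne0\}$ have the same tangent plane almost everywhere on their intersection.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop:cap}}

\begin{proof}
\emph{Step 1: caps.} We may assume that $x=0$ and $\|p\|=1$. Write $p\cdot f(0)=4c$, and choose $\delta\in(0,1/2]$ with $\delta\|f(0)\|\le c$. Define
\[
q(y)=\delta\|y\|-p\cdot y .
\]
For $y\ne0$ we have $\|\nabla q\|\le2$, $-\nabla q\cdot p\ge1/2$ and $-\nabla q\cdot f(0)\ge3c$. Since $f$ is continuous and $p$ is a proximal normal, there is $R>0$ such that
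\begin{align}
-\nabla q(y)\cdot f(y)&\ge2c&&\text{for }y\in B(0,R)\setminus\{0\},\label{eq:drift}\\
\tfrac\delta2\|y\|\le q(y)&\le2\|y\|&&\text{for }y\in\cD\cap B(0,R).\label{eq:compare}
\end{align}
For $0<s<\delta R/4$, consider the cap $E_s=\{y\in\cD\cap B(0,R):q(y)<s\}$. By \eqref{eq:compare},
\begin{equation}\label{eq:balls}
\cD\cap B(0,s/4)\subset E_s\subset B(0,2s/\delta)\subset\Int B(0,R/2).
\end{equation}
Fix a Lipschitz function $\chi:\R^n\to[0,1]$ that equals $1$ on $B(0,R/2)$ and vanishes outside $B(0,R)$. Put $\eta_s=\chi\max\{s-q,0\}$. Then $\eta_s=s-q$ near each point of $E_s$, and $\eta_s=0$ on $\cD\setminus E_s$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set, so $\nabla\eta_s=0$ almost everywhere on $\cD\setminus E_s$. Define
\[
V(s)=\vol(E_s),\qquad W(s)=\int_\cD\eta_s\,dy,\qquad Q(s)=\int\eta_s\,d\mu .
\]
The functions $W$ and $Q$ are Lipschitz and nondecreasing. Since $q\ge0$ on $\cD\cap B(0,R)$, Fubini's theorem gives $W(s)=\int_0^sV(t)\,dt\le sV(s)$. As $\cD$ is regular closed, \eqref{eq:balls} gives $V>0$, and hence $W>0$.

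\emph{Step 2: the ratio of volume to perimeter.} For a smooth field $F$, fact (P2) applied to $\eta_sF$ gives
\begin{equation}\label{eq:green}
\int_{E_s}(-\nabla q\cdot F)\,dy=-\int_\cD\eta_s\dv F\,dy-\int\eta_s\,F\cdot\nu\,d\mu .
\end{equation}
The constant field $F=p$ yields $V(s)/2\le Q(s)$. Therefore $r(s)=W(s)/Q(s)$ is well defined and locally Lipschitz for $0<s<\delta R/4$, and
\begin{equation}\label{eq:ratio}
0<r(s)\le2s .
\end{equation}

\emph{Step 3: a differential inequality.} For $0<\varepsilon\le R$, let $F=f*\kappa_\varepsilon$, where $\kappa_\varepsilon$ is a standard mollifier supported in $B(0,\varepsilon)$. Since $\nabla\kappa_\varepsilon$ has integral zero,
\[
\dv F(y)=\int\bigl(f(y-z)-f(y)\bigr)\cdot\nabla\kappa_\varepsilon(z)\,dz .
\]
Hence there is a constant $A$, independent of $\varepsilon$, such that on $B(0,R)$
\[
\|F-f\|\le A\,\omega(\varepsilon),\qquad|\dv F|\le A\,\omega(\varepsilon)/\varepsilon .
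\]
Suppose that $2A\omega(\varepsilon)\le c$. Then \eqref{eq:drift} gives $-\nabla q\cdot F\ge c$ on $E_s\setminus\{0\}$. By \eqref{eq:ae}, we also have $-F\cdot\nu\le A\omega(\varepsilon)$ at $\mu$-almost every point of $B(0,R)$. Thus \eqref{eq:green} implies
\[
cV(s)\le A\,\omega(\varepsilon)\Bigl(\frac{W(s)}{\varepsilon}+Q(s)\Bigr).
\]
By \eqref{eq:ratio}, for every sufficiently small $s$ we may take $\varepsilon=r(s)$. This gives $cV(s)\le2A\,\omega(r(s))\,Q(s)$. Since $W'=V$ and $Q'\ge0$ almost everywhere, we obtain
\[
r'(s)\le\frac{V(s)}{Q(s)}\le\frac{2A}{c}\,\omega(r(s))\qquad\text{for almost all small }s .
\]
Divide by $\omega(r)>0$ and integrate over $[s',s]$. By \eqref{eq:ratio}, $r(s')\to0$ as $s'\to0^+$. It follows that
\begin{equation}\label{eq:osgood}
\Omega(r(s))\le2As/c\qquad\text{for all small }s .
\end{equation}

\emph{Step 4: from caps to balls.} Take $s=4\rho$ and $\lambda=8/\delta$. By \eqref{eq:compare}, $\eta_s\ge2\rho$ on $\cD\cap B(0,\rho)$. The measure $\mu$ is concentrated on $\cD$. On $\cD$, the function $\eta_s$ is at most $4\rho$ and vanishes outside $B(0,\lambda\rho)$, by \eqref{eq:balls}. Hence
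\[
W(4\rho)\ge2\rho\,\vol(\cD\cap B(0,\rho)),\qquad Q(4\rho)\le4\rho\,\mu(B(0,\lambda\rho)),
\]
so $\theta_\lambda(0,\rho)\le2r(4\rho)$. As $\omega$ is nondecreasing, $\Omega(2r)\le2\Omega(r)$. Now \eqref{eq:osgood} gives $\Omega(\theta_\lambda(0,\rho))\le16A\rho/c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
1. Nonzero proximal normals occur only at boundary points. If $\cD$ is $\omega$-thick and \eqref{eq:ae} holds, Proposition~\ref{prop:cap} therefore shows that criterion (c) of Theorem~\ref{thm:nagumo} holds. So $\cD$ is positively invariant.

In case (i), $\Omega\equiv\infty$ and thickness is immediate. In the other cases, fix $x$ and $\lambda$. There are $a>0$ and a sequence $\rho\to0^+$ along which $\theta_\lambda(x,\rho)\ge a\rho^\beta$, with $\beta=1$ in case (iii). In case (ii),
\[
\frac{\Omega(a\rho^\beta)}{\rho}=\frac{a^{1-\alpha}}{1-\alpha}\,\rho^{\beta(1-\alpha)-1}\to\infty .
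\]
In case (iii), $\Omega(a\rho)/\rho\ge a/\omega(a\rho)\to\infty$.

2. Let $\cD$ be positively invariant. At a valid point, criterion (b) of Theorem~\ref{thm:nagumo} gives $\nu\cdot f\ge0$. This settles the case in which almost every point is valid.

Now let $f$ be locally Lipschitz. Suppose that $x\in\partial^*\cD$ and that $v=f(x)$ satisfies $\nu(x)\cdot v=-3a<0$. The balls $B_\rho=B(x-\rho v,a\rho)$ and $B'_\rho=B(x+\rho v,2a\rho)$ lie on the positive and the negative side, respectively, of the hyperplane $\nu(x)\cdot(y-x)=0$. By (P3),
\[
\vol(\cD\cap B_\rho)=(1-o(1))\vol(B_\rho),\qquad\vol(\cD\cap B'_\rho)=o(\rho^n).
\]
Uniformly for $y\in B_\rho$, we have $\phi_{2\rho}(y)=y+2\rho v+o(\rho)$. For small $\rho$, the map $\phi_{2\rho}$ therefore sends $\cD\cap B_\rho$ into $\cD\cap B'_\rho$. By Gronwall's inequality, its inverse on the image is $2$-Lipschitz. Hence $\vol(\cD\cap B_\rho)\le2^n\vol(\cD\cap B'_\rho)$, which is a contradiction.
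\end{proof}

\subsection{Derivation of Theorem \ref{thm:ren} from Theorem \ref{thm:main}}\label{app:ren}

\begin{proof}
Since $\{h=0\}=\partial\cC$ has empty interior, $h$ does not vanish identically on any $\cX_i$. Consider the finitely many distinct hyperplanes that are spanned by a facet of some $\cX_i$ or have the form $\{w_i\cdot x+b_i=0\}$ with $w_i\ne0$. They cover $\partial\cC$, so $\cC$ has locally finite perimeter. Let $G$ be the set of points of $\partial\cC$ that lie on exactly one of them. Then $\Hn(\partial\cC\setminus G)=0$, and $G\cap\cX_i$ is dense in the polyhedron $\cX_i\cap\partial\cC$ for every valid $\cX_i$.

The hyperplane through $x\in G$ cuts a small ball around $x$ into two open halves, on each of which $h$ is affine and has no zero. The sign is negative on one half, as $x\in\partial\cC$, and positive on the other, as $\cC$ is regular closed. Thus $\cC$ is a half-space near $x$, and $x\in\partial^*\cC$. Every $\cX_i$ that contains $x$ contains one of the two halves. It is therefore valid, and $w_i$ is a positive multiple of $\nu(x)$. By continuity of $f$, the facet condition is equivalent to \eqref{eq:ae} for $\cD=\cC$.
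\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
With $\Omega(0)=0$, the function $\Omega$ is finite, continuous and strictly increasing on $[0,\infty)$, and it is $C^1$ on $(0,\infty)$. Let
\[
h(x)=-x_1-\Omega(|x_2|),\qquad\cD=\{h\ge0\},\qquad f(x)=\bigl(1,\,-\sgn(x_2)\,\omega(|x_2|)\bigr).
\]
The set $\cD$ is regular closed. Its boundary consists of two monotone arcs that meet at the origin and are $C^1$ elsewhere, so it has locally finite length. A concave modulus is subadditive, which gives $\|f(x)-f(y)\|\le2\omega(\|x-y\|)$. Moreover, $(f(x)-f(y))\cdot(x-y)\le0$. The distance between two solutions therefore cannot increase, and solutions are unique in forward time.

For $x_2\ne0$ we have $\nabla h=(-1,-\sgn(x_2)/\omega(|x_2|))$, so $\nabla h\cdot f=0$. Thus $f$ is tangent to both arcs. However, the solution from the origin is $(t,0)$, and $h(t,0)=-t<0$ for $t>0$.

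For $\omega(t)=t^\alpha$ and $\beta=1/(1-\alpha)$, we have $\cD=\{x_1\le0,\ |x_2|\le(|x_1|/\beta)^\beta\}$. For small $\rho$, its area in $B(0,\rho)$ is at least a positive multiple of $\rho^{\beta+1}$. The length of its boundary in $B(0,\lambda\rho)$ is at most $4\lambda\rho$. At every other boundary point, $\theta_\lambda(x,\rho)/\rho$ has a positive limit. So the cusp order is at most $\beta$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:gradient}}

\begin{proof}
Let $h$ be differentiable at $x\in\partial\cC$, so that $h(x)=0$. If $\cC$ is invariant, then $h(\phi_t(x))\ge0$, and hence $\nabla h(x)\cdot f(x)\ge0$. For the converse, suppose in addition that $x\in\partial^*\cC$ and $\nabla h(x)\ne0$. The sets $(\cC-x)/\rho$ then converge locally in measure to $\{v:\nabla h(x)\cdot v\ge0\}$. By (P3), $\nu(x)=\nabla h(x)/\|\nabla h(x)\|$. The gradient inequality thus implies \eqref{eq:ae}, and Theorem~\ref{thm:main} applies.

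Now let $h$ be locally Lipschitz. The coarea formula \cite[3.2.11]{federer} states that
\[
\int_\R\Hn(E\cap\{h=b\})\,db=\int_E\|\nabla h\|\,dy
\]
for measurable $E$. Apply it to the balls $B(0,k)$, $k=1,2,\dots$, and to the set $N$ on which $\nabla h$ is zero or undefined. For $E=N$ the right side vanishes, by Rademacher's theorem. So, for almost every $b$, the set $\{h=b\}$ has locally finite $\Hn$-measure and meets $N$ in an $\Hn$-null set. By (P1), $\{h\ge b\}$ then has locally finite perimeter. Finally, $\{h\ge b\}$ is the closure of the open set $\{h>b\}$ unless $b$ is a local maximum value of $h$. There are only countably many such values, since each is the maximum of $h$ over a ball with rational center and radius.
\end{proof}

\subsection{Proof of Proposition \ref{prop:net}}

\begin{proof}
Let $\mathcal G$ be the finite family of those $g_j^\sigma$ and $h^\sigma$ that are not identically zero, and let $Z$ be the union of their zero sets. The definition of the regions gives the following fact.
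\begin{quote}
$(*)$ If every $g\in\mathcal G$ has a constant nonzero sign on a set $U$, then $U$ lies in a single region $\cX(\sigma)$, and $h$ has a constant sign, possibly zero, on $U$.
\end{quote}
Applying $(*)$ to small balls that miss $Z$, we get $\partial\cD\subset\partial\cC\subset Z$. By (P1), $\cD$ has locally finite perimeter. It is regular closed because it is the closure of an open set.

Apply (P4) to the countably many partial derivatives $u$, of all orders including zero, of the members of $\mathcal G$. For $\mu$-almost every $x\in\partial^*\cD$, every such $u$ with $u(x)=0$ satisfies $\nabla u(x)\in\R\,\nu(x)$. Fix such a point $x$ and write $\nu=\nu(x)$.

Let $g\in\mathcal G$ have order $k\ge1$ at $x$. All its derivatives of order $k-1$ vanish at $x$, so their gradients are multiples of $\nu$. The symmetric form $D^kg(x)$ therefore vanishes whenever one of its arguments is orthogonal to $\nu$. Hence
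\[
\ini_xg(v)=c_g\,(\nu\cdot v)^k\qquad\text{with }c_g\ne0 .
\]
This formula also holds for $k=0$.

Take any $v$ with $\nu\cdot v<0$. Then $\ini_xg(v)\ne0$ for all $g\in\mathcal G$. By \eqref{eq:initial}, there is $\varepsilon>0$ such that each $g\in\mathcal G$ has the sign of $\ini_xg(v)$ on the open set
\[
U=\{x+tv':0<t<\varepsilon,\ \|v'-v\|<\varepsilon\}.
\]
By $(*)$, $U$ lies in some $\cX(\sigma)$ and $h$ has a constant sign on $U$. If $h\ge0$ on $U$, then $U\subset\cD$. In that case $(\cD-x)/\rho$ contains a fixed neighborhood of $v$ for all $\rho<\varepsilon$, contrary to (P3). So $h<0$ on $U$, and $v\notin T_\cD(x)$. This proves that $x$ is valid.

If $\nu\cdot f(x)<0$, take $v=f(x)$. On $U$ we have $g_j^\sigma\ge0$ and $h^\sigma=h<0$. Hence $\ini_xg_j^\sigma(v)>0$ whenever $g_j^\sigma\not\equiv0$, and $\ini_xh^\sigma(v)<0$. Also $h(x)=0$, since $x\in\partial\cC$. So $x$ is an exit point.
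\end{proof}

\subsection{Proof of Theorem \ref{thm:net}}

\begin{proof}
1. Let $x$ be an exit point with indicator $\sigma$. We have $\phi_t(x)=x+tv_t$ with $v_t\to f(x)$ as $t\to0^+$. By \eqref{eq:initial}, $\phi_t(x)\in\cX(\sigma)$ for small $t>0$, and for these $t$
\begin{equation}\label{eq:exit}
h(\phi_t(x))=t^k\bigl(\ini_xh^\sigma(f(x))+o(1)\bigr),\qquad k=\ord_xh^\sigma .
\end{equation}
The right side is negative for small $t$, so the solution leaves $\cC$.

2. If the exit points form an $\Hn$-null set, Proposition~\ref{prop:net} gives \eqref{eq:ae}. By Theorem~\ref{thm:main}, $\cD$ is positively invariant.

Condition \eqref{eq:net} says that there is no exit point. If $\cC$ is regular closed, then $\cC=\cD$, and the two parts give the equivalence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:strata}}

\begin{proof}
Necessity follows from Theorem~\ref{thm:nagumo}. For sufficiency, suppose that $\cC$ is not positively invariant. Then $N=\{y\in\cC:f(y)\notin T_\cC(y)\}$ is nonempty. Choose $x\in N$ whose stratum $\cM=\cM_x$ has the largest possible dimension. We show that $\dim_x\cC\le\dim\cM+1$, so that the stated condition fails at $x$.

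The tangent space of $\cM$ at $x$ lies in $T_\cC(x)$, so it does not contain $f(x)$. Choose $p$ orthogonal to this space with $p\cdot f(x)>0$, and then $a>0$ with $p\cdot f(x)>a\|f(x)\|$. A sufficiently small closed ball $B$ around $x$ has the following properties.
\begin{enumerate}
\item $N\cap B\subset\cM$. Indeed, by local finiteness, $B$ meets only strata whose closure contains $x$. Those other than $\cM$ have larger dimension, so they miss $N$.
\item $\cM\cap B$ is compact, and $|p\cdot(z'-z)|\le a\|z'-z\|$ for all $z,z'\in\cM\cap B$. This holds because $\cM$ is an embedded $C^1$ submanifold.
\item $p\cdot f>a\|f\|$ on $B$.
\end{enumerate}
By property 3, a solution that moves inside $B$ from $z$ to $z'$ in positive time satisfies $p\cdot(z'-z)>a\|z'-z\|$. By property 2, a solution that stays in $B$ therefore meets $\cM$ at most once.

Since $f(x)\notin T_\cC(x)$, we have $\phi_\tau(x)\notin\cC$ for all small $\tau>0$. Unique solutions depend continuously on their initial points. We can thus fix $\tau>0$ and an open neighborhood $O$ of $x$ such that, for all $y\in O$,
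\[
\phi_t(y)\in\Int B\quad(0\le t\le\tau),\qquad\phi_\tau(y)\notin\cC .
\]
The open set $(\Int B)\setminus\cM$ misses $N$. By the last assertion of Theorem~\ref{thm:nagumo}, the solution from any $y\in\cC\cap O$ must meet $\cM$ at some time $t(y)\in[0,\tau]$. This time is unique. The function $t(\cdot)$ has a closed graph in $(\cC\cap O)\times[0,\tau]$, so it is continuous. Hence the map
\[
\cC\cap O\to\R\times\cM,\qquad y\mapsto\bigl(t(y),\phi_{t(y)}(y)\bigr),
\]
is continuous, and it is injective by backward uniqueness. Its domain contains a nonempty manifold of dimension $\dim_x\cC$. By Brouwer's invariance of domain, a manifold has no continuous injection into a manifold of smaller dimension. Therefore $\dim_x\cC\le\dim\cM+1$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:query} and Corollary \ref{cor:lie}}

\begin{proof}[Proof of Theorem \ref{thm:query}]
If $x$ is a witness for \eqref{eq:query}, then $h(x)=0$, and \eqref{eq:taylor} gives $h(\phi_t(x))<0$ for small $t>0$. So $\cC$ is not positively invariant.

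Suppose now that \eqref{eq:query} is false. Let $x$ be an exit point with indicator $\sigma$, and let $k=\ord_xh^\sigma$. By \eqref{eq:exit} and $h(x)=0$, we have $x\in\partial\cC$ and $k\ge1$. If $k\le d$, a comparison of \eqref{eq:exit} with \eqref{eq:taylor} shows that $x$ is a witness for \eqref{eq:query}. Hence $k>d$. There are finitely many indicators, so the order assumption shows that the exit points form an $\Hn$-null set. Theorem~\ref{thm:net} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lie}]
Write $h=\max_i\min_jg_{ij}$ as a network, using $\max\{a,b\}=b+\relu(a-b)$ and $\min\{a,b\}=a-\relu(a-b)$. Then $\cC=\{h\ge0\}$, and every $h^\sigma$ is one of the $g_{ij}$. The order assumption of Theorem~\ref{thm:query} therefore holds. Since $\cC$ is regular closed, it is invariant exactly when \eqref{eq:query} is false, that is, when $(h_0,\dots,h_d)\succeq0$ on $\cC$. The vector $(h_0,\dots,h_d)$ is the lexicographic maximum over $i$ of the lexicographic minima over $j$ of the vectors $(L_f^kg_{ij}/k!)_{k=0}^d$. The positive factors $1/k!$ do not affect lexicographic signs, which gives the stated formula.
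\end{proof}

\end{document}
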